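# Sharp Convergence Rates for Greedy Threshold Learning in Online F-measure Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest algorithm for online F-measure optimization, OFO, thresholds an estimated posterior at half of the F-measure achieved so far. It was shown to be consistent in 2015, but its convergence rate has remained open, and later work replaced it in order to obtain rates. We determine its worst-case rate.

Suppose that the examples are i.i.d., the positive class has probability $\pi\le1/4$, the optimal F-measure is at least a small fixed constant, and the posterior estimate has uniform error at most $1/\sqrt t$ at round $t$. After $n$ rounds, the worst-case expected error of the threshold and of the online F-measure is
$$\Theta\left(\min\left\{1,\ \frac1{\sqrt{n\pi}}+\frac1{n\pi^3}\right\}\right).$$
The first term is unavoidable for every algorithm. A parameter-free floor on the threshold removes the second, giving a minimax optimal algorithm with three counters.

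For every bounded linear-fractional metric whose mean denominator is bounded away from zero, we also show that the unmodified greedy rule converges at rate $O(1/\sqrt n)$, plus a term linear in the posterior error. Finally, if the posterior has a bounded density, a uniform error of $o(t^{-1/4})$ suffices for OFO to estimate the optimal threshold with the smallest possible asymptotic variance.

## 1 Introduction

The classifier with the largest F-measure thresholds the posterior probability of the positive class at half of the optimal F-measure [14]. This suggests an online rule: use half of the *current* F-measure as the next threshold. Busa-Fekete et al. [1] introduced this rule, called OFO, and proved its consistency. It needs two counters and no step size, and it is used in extreme multi-label classification [5].

Later algorithms obtained finite-sample guarantees by changing the update. Liu et al. [8] regarded OFO as a heuristic and developed FOFO, a multi-stage stochastic gradient method. They proved a rate of $\widetilde O(1/\sqrt n)$ for its threshold and observed that its advantage over OFO grows with class imbalance. Kotłowski et al. [7] recently gave a Robbins–Monro method for all linear-fractional metrics. They report that the greedy rule performs well on these metrics, but they too treat it as a heuristic.

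Three questions remain. Is OFO actually slow? Why does imbalance hurt it? What is the best rate of any algorithm? We answer them up to constant factors when the optimal F-measure is bounded below.

**Table 1:** Worst-case number of examples needed to learn the threshold to a small accuracy $\epsilon$ with constant confidence. The posterior error is at most $1/\sqrt t$, $\pi\le1/4$, and the optimal F-measure is at least a fixed $F_0\le2/5$.

| Algorithm | Number of examples | Reference |
|---|---|---|
| OFO | consistency only | [1] |
| FOFO | $\widetilde O(\pi^{-2}\epsilon^{-2})$ | [8] |
| OFO | $\Theta(\pi^{-1}\epsilon^{-2}+\pi^{-3}\epsilon^{-1})$ | this work |
| Floored OFO | $\Theta(\pi^{-1}\epsilon^{-2})$ | this work |
| Any algorithm | $\Omega(\pi^{-1}\epsilon^{-2})$ | this work |

Our contributions are as follows.

- **A rate for the greedy rule.** We prove an $O(1/\sqrt n)$ rate for every bounded ratio objective whose mean denominator is bounded away from zero. The bound is linear in the posterior error and needs no smoothness or margin condition (Theorem 1).
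- **The effect of imbalance.** We give matching upper and lower bounds for OFO, and a one-line modification that is minimax optimal in the setting of Table 1 (Theorems 2 and 3). It improves the sample bound of FOFO by a factor $1/\pi$.
- **Efficiency.** Under a bounded-density condition, both versions are asymptotically efficient even when the posterior is learned only at rate $o(t^{-1/4})$ (Theorem 4).

## 2 Related Work

For the F-measure, FOFO [8] has threshold error $\widetilde O(1/(\sigma\sqrt n))$, where $\sigma=\pi+\Pr(\eta(\mathbf x)\ge1/2)$ and $\eta$ is the posterior. Markov's inequality gives $\pi\le\sigma\le3\pi$, which explains its entry in Table 1. Chzhen [2] obtained minimax rates in a nonparametric batch setting.

For general metrics, Kotłowski et al. [6] extended OFO to an algorithm called OMMA and analyzed it for concave utilities. That class excludes the F-measure. The SOLO algorithm of [7] handles linear-fractional metrics, with a step size that uses a lower bound $\gamma$ on the denominator. The main terms of its bounds are $\gamma^{-2}n^{-1/2}+\gamma^{-3/2}\sqrt{\mathrm{Err}}$, where $\mathrm{Err}$ is the average $L_1$ error of the posterior. The same paper proves an $\Omega(n^{-1/2})$ lower bound for a regularized precision metric.

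The running-ratio rule is older than OFO. It appears in foraging theory [10] and in renewal optimization [11], and it is an online form of Dinkelbach's method [3]. Neely [12] obtained rates for renewal optimization by using a Robbins–Monro update instead.

Two ideas below have classical counterparts. Our potential is conserved by the noiseless continuous-time dynamics, as happens for the continuous Newton method and for best-response dynamics in zero-sum games [4]. Our contribution is to make this property survive noise, discrete steps and inexact decisions. The second-order effect of posterior error in Theorem 4 is the mechanism behind online estimators of the value of an optimal treatment rule [9].

## 3 Preliminaries and Notations

The examples $(\mathbf x_t,y_t)$ are i.i.d., with $y_t\in\{0,1\}$. Let $\eta(\mathbf x)=\Pr(y=1\mid\mathbf x)$ and $\pi=\Pr(y=1)>0$. A binary classifier $h$ has F-measure
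$$F(h)=\frac{2\,\mathbb E[y\,h(\mathbf x)]}{\pi+\mathbb E[h(\mathbf x)]}.$$
The maximum $F_*$ is attained by $h_*=\mathbb I[\eta\ge\theta_*]$, where $\theta_*=F_*/2$ [14]. Before round $t$, a separate learner supplies an estimate $\widehat\eta_t$ with values in $[0,1]$, determined by the past.

**Ratio problems.** Part of our analysis is more general. Let $\mathcal S$ be a compact set of pairs $(a,b)$ with $0\le a\le\min\{1,b\}$ and $0<\gamma\le b\le2$. Define
$$\Phi(\theta)=\max_{(a,b)\in\mathcal S}(a-\theta b),\qquad \theta_*=\max_{(a,b)\in\mathcal S}\frac ab=\frac{a_*}{b_*},\qquad a_{\max}=\max_{(a,b)\in\mathcal S}a.$$
We assume $\theta_*>0$. Note that $\Phi(\theta)\ge b_*(\theta_*-\theta)$ for every $\theta$.

Round $t$ produces a pair $(a_t,b_t)$ with $0\le a_t\le\min\{1,b_t\}$ and $b_t\le2$. Its conditional mean given the past, $(\bar a_t,\bar b_t)$, lies in $\mathcal S$. Put
$$A_t=\sum_{s\le t}a_s,\qquad B_t=\sum_{s\le t}b_s,\qquad r_t=A_t/B_t,$$
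with $0/0=0$. The learner holds a threshold $\theta_{t-1}$ and tries to maximize $\bar a_t-\theta_{t-1}\bar b_t$. Its decision errors are
$$\varepsilon_t=\Phi(\theta_{t-1})-(\bar a_t-\theta_{t-1}\bar b_t)\ge0,\qquad E_t=\sum_{s\le t}\varepsilon_s .$$

The F-measure is the case $a_t=y_t\hat y_t$ and $b_t=y_t+\hat y_t$, where $\hat y_t$ is the prediction. Here $\mathcal S$ is the closure of the set of mean pairs of all classifiers. We have $\gamma=a_{\max}=\pi$ and $\Phi(\theta)=\mathbb E(\eta-\theta)_+-\pi\theta$.

Throughout, $\delta\in(0,1)$ and $\ell=\ln(16/\delta)$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 4 Greedy Threshold Learning

Let $P_t=\sum_{s\le t}y_s$. We study two choices of a floor:
$$\lambda_t=0\quad\text{(OFO)},\qquad\qquad \lambda_t=\tfrac12(1+P_t)^{-1/4}\quad\text{(Floored OFO)}.$$

> **Algorithm 1**
>
> Set $A_0=B_0=P_0=0$ and $\theta_0=\lambda_0$. For $t=1,2,\dots$:
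> 1. Predict $\hat y_t=h_t(\mathbf x_t)$, where $h_t=\mathbb I[\widehat\eta_t\ge\theta_{t-1}]$.
> 2. Observe $y_t$. Add $y_t\hat y_t$ to $A$, add $y_t+\hat y_t$ to $B$, and add $y_t$ to $P$.
> 3. Set $\theta_t=\max\{r_t,\lambda_t\}$.

The online F-measure is $\widehat F_n=2r_n$, and the classifier returned after $n$ rounds is $h_{n+1}$. In a general ratio problem we use the same update, with any nonincreasing floor $\lambda_t\ge0$. The case $\lambda_t=0$ is the *greedy rule*.

The greedy rule is a stochastic approximation with step size $1/B_t$. The usual analysis requires a step size of order at least $1/(\gamma t)$, and $1/B_t$ can be much smaller. We use instead the potential
$$W(A,B)=\max_{(a,b)\in\mathcal S}(aB-bA).$$
At the point $(A,B)$, an exact greedy decision selects a maximizing pair $(a,b)$. The corresponding subgradient of $W$ is $(-b,a)$, which is orthogonal to the mean step $(a,b)$.

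This does not yet give a rate, because $W$ is convex and nonsmooth, so noise increases it. We therefore evaluate $W$ along a noiseless path that is shifted to keep its ratio below the threshold in use. The next lemma shows that only decision errors can increase $W$ along such a path.

**Lemma 1.** *Let $\theta\in[0,\theta_*]$, $(\bar a,\bar b)\in\mathcal S$ and $\varepsilon=\Phi(\theta)-(\bar a-\theta\bar b)$. If $B>0$ and $g=\theta B-A>0$, then*
$$W(A,B)-W(A-\bar a,B-\bar b)\le\varepsilon\left(\frac{W(A,B)_+}{g}+\min\Big\{2,\frac{a_{\max}}\theta\Big\}\right).$$

Define the deficit $D_t=\theta_*B_t-A_t$ and the noise levels
$$U_t=1+\max_{s\le t}\Big|\sum_{i\le s}(a_i-\bar a_i)\Big|,\qquad V_t=1+\max_{s\le t}\Big|\sum_{i\le s}(b_i-\bar b_i)\Big|.$$
Since $\bar a_t\le\theta_*\bar b_t$, we always have
$$D_t\ge-(U_t+V_t).\tag{1}$$
The opposite direction is the core of the analysis. It holds on every sample path.

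**Lemma 2.** *Let $0\le t_0\le n$ and $\lambda_{t_0}\le\theta_*$. Then*
$$D_n\le\frac{12}\gamma\,(B_{t_0}+U_n+V_n+E_n).\tag{2}$$
*If also $A_{t_0}>0$, then*
$$D_n\le\frac{6a_{\max}}\gamma\left(B_{t_0}+V_n+\max_{t_0\le t\le n}\frac{U_t}{r_t}+\sum_{t_0<t\le n}\frac{\varepsilon_t}{r_{t-1}}\right).\tag{3}$$

For the F-measure, $a_{\max}/\gamma=1$, so (3) loses no factor of $\pi$.

## 5 Convergence and Optimality Results

All proofs are in the supplement. We begin with arbitrary ratio problems.

**Theorem 1 (Convergence of the Greedy Rule).** *In every ratio problem of Section 3 and for every $n\ge1$, the greedy rule satisfies, with probability at least $1-\delta$,*
$$|r_n-\theta_*|\le\frac C{\gamma^2}\left(\sqrt{\frac\ell n}+\frac{E_n}n\right),\qquad
\theta_*-\frac{\bar a_{n+1}}{\bar b_{n+1}}\le\frac C{\gamma^2}\left(\sqrt{\frac\ell n}+\frac{E_n}n\right)+\frac{\varepsilon_{n+1}}\gamma .$$

**Remark:** For OFO, $\varepsilon_t\le\mathbb E_{\mathbf x}|\widehat\eta_t-\eta|$. Hence OFO converges at rate $O(1/\sqrt n)$ on every distribution, provided that the average $L_1$ error of the posterior has that order.

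To find the dependence on $\pi$, we use the posterior condition of [8] and a lower bound on $F_*$. Neither algorithm needs to know the constants involved.

**Assumption 1.** *For some $c\ge0$ and all $t\ge1$, $\ \sup_{\mathbf x}|\widehat\eta_t(\mathbf x)-\eta(\mathbf x)|\le c/\sqrt t$.*

**Remark:** If this holds for all $t\le n+1$ only with probability $1-\delta'$, add $\delta'$ to the failure probability below. To see this, replace $\widehat\eta_t$ by $\eta$ whenever it violates the bound.

We measure the threshold, the online predictions and the returned classifier together:
$$\mathrm{err}_n=\max\big\{|\theta_n-\theta_*|,\ |\widehat F_n-F_*|,\ F_*-F(h_{n+1})\big\}.$$
The symbols $\lesssim$ and $\asymp$ hide factors that depend only on $F_0$ and are polynomial in $1/F_0$.

**Theorem 2 (Convergence under Imbalance).** *Suppose $F_*\ge F_0>0$. For every $n\ge1$, each of the following holds with probability at least $1-\delta$.*

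*(a) Under Assumption 1, OFO satisfies*
$$\mathrm{err}_n\lesssim\sqrt{\frac\ell{n\pi}}+\frac c{\sqrt n}+\frac\ell{n\pi^2}+\frac{c^2}{n\pi^3}.$$

*(b) Under Assumption 1, Floored OFO satisfies*
$$\mathrm{err}_n\lesssim\sqrt{\frac\ell{n\pi}}+\frac c{\sqrt n}+\frac{(\ell+c^4)^{5/4}}{n\pi}.$$

*(c) In place of Assumption 1, suppose that the cumulative excess log loss $\sum_{t\le n}\mathbb E_{\mathbf x}\mathrm{KL}(\eta(\mathbf x)\,\|\,\widehat\eta_t(\mathbf x))$ is at most a number $K$. Then Floored OFO satisfies*
$$|\widehat F_n-F_*|\lesssim\sqrt{\frac{\ell+K}{n\pi}}+\frac{(\ell+K)^{5/4}}{n\pi}.$$

We next show that (a) and (b) are sharp. Below, $\sup$ ranges over all distributions with positive-class probability $\pi$ and $F_*\ge F_0$, and over all posterior estimates satisfying Assumption 1.

**Theorem 3 (Exact Worst-Case Rates).** *Let $0<F_0\le2/5$, $0<\pi\le1/4$, $0\le c\le1$ and $n\ge1$.*

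*(a) For OFO,*
$$\sup\mathbb E|\widehat F_n-F_*|=2\sup\mathbb E|\theta_n-\theta_*|\asymp\min\left\{1,\ \frac1{\sqrt{n\pi}}+\frac1{n\pi^2}+\frac{c^2}{n\pi^3}\right\}.$$

*(b) For Floored OFO, $\ \sup\mathbb E[\mathrm{err}_n]\asymp\min\{1,(n\pi)^{-1/2}\}$.*

*(c) Let $\widehat\theta$ and $\widehat h$ be computed in any way from $n$ examples and exact knowledge of $\eta$ and $\pi$. Then both $\sup\mathbb E|\widehat\theta-\theta_*|$ and $\sup\mathbb E[F_*-F(\widehat h)]$ are at least $C^{-1}\min\{1,(n\pi)^{-1/2}\}$.*

**Remark:** Take $c=1$ and ignore logarithms. For accuracy $\epsilon\gg\pi$, FOFO is indeed faster than OFO in the worst case. For $\epsilon\ll\pi$, OFO needs fewer examples than the guarantee for FOFO requires.

The slow term comes from a feedback loop. Early false positives lower the threshold, which causes more false positives, and all of them remain in $B_t$. The floor stops this loop. This mechanism is consistent with the experiments of [8].

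Our last result concerns the leading constant for a fixed distribution.

**Theorem 4 (Efficiency).** *Suppose that the random variable $\eta(\mathbf x)$ has a bounded density and that $\sup_{\mathbf x}|\widehat\eta_t-\eta|=o(t^{-1/4})$ almost surely. Then, for both algorithms,*
$$\sqrt n\,(\theta_n-\theta_*)\ \xrightarrow{d}\ \mathcal N\!\left(0,\ \frac{\theta_*(1-\theta_*)(1-2\theta_*)}{\pi+\Pr(\eta\ge\theta_*)}\right).$$
*This variance is the efficiency bound for estimating $\theta_*$ in the nonparametric model.*

**Remark:** Liu et al. [8] describe a $1/\sqrt t$ posterior rate as the minimal requirement for a $1/\sqrt n$ threshold rate. Under the density condition, a much slower rate suffices.

**Extension to Other Metrics.** Consider a multiclass metric $\mathbb E\,a(y,\hat y)/\mathbb E\,b(y,\hat y)$, where $0\le a\le b\le1$ and the denominator is at least $\gamma$. Up to initialization, OMMA [6] is the greedy rule for this metric, and $\varepsilon_t\le2\,\mathbb E_{\mathbf x}\|\widehat\eta_t-\eta\|_1$. Theorem 1 gives it the same $\gamma^{-2}n^{-1/2}$ population rate as SOLO [7], without knowledge of $\gamma$. It also replaces $\gamma^{-3/2}\sqrt{\mathrm{Err}}$ by $\gamma^{-2}\mathrm{Err}$, which is smaller whenever the former is below one.

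## 6 Conclusions

The greedy threshold update converges at rate $1/\sqrt n$ whenever the posterior does. Its weakness under imbalance is a start-up cost, which we have determined and which a simple floor removes. The optimality statements concern $n$ and $\pi$ when $F_*$ is bounded below. We do not claim that the dependence on that lower bound is optimal.

# Supplementary Material: Proofs

## S.1 Proof of Lemma 1

Let $(a,b)$ attain $W(A,B)$. Using the same pair at the other point shows that the difference to be bounded is at most $a\bar b-b\bar a$. Put $f=a/b$ and $z=A/B$, so that $z<\theta$.

**Case 1: $f\ge\theta$.** Consider the affine function
$$d(u)=(a-ub)-(\bar a-u\bar b).$$
The pair $(a,b)$ attains $\Phi(z)$, so $d(z)\ge0$. The definition of $\varepsilon$ gives $d(\theta)\le\varepsilon$. With $k=(f-z)/(\theta-z)\ge1$, we obtain
$$d(f)=k\,d(\theta)+(1-k)\,d(z)\le k\varepsilon .$$
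Therefore
$$a\bar b-b\bar a=b\,d(f)\le\varepsilon\,\frac{b(f-z)}{\theta-z}=\varepsilon\,\frac{W(A,B)}g .$$

**Case 2: $f<\theta$.** Now $a/\theta<b\le2$. Since $\bar a\ge0$ and $\Phi(\theta)\ge0$,
$$a\bar b-b\bar a\le-\frac a\theta(\bar a-\theta\bar b)=\frac a\theta\big(\varepsilon-\Phi(\theta)\big)\le\varepsilon\min\Big\{2,\frac{a_{\max}}\theta\Big\}.\qquad\square$$

## S.2 Proof of Lemma 2

Using the pair $(a_*,b_*)$, and the inequality $a\le\theta_*b$ on $\mathcal S$, we have
$$\theta_*B-A\le\frac{W(A,B)_+}\gamma,\qquad
W(A,B)\le\begin{cases}2(\theta_*B-A)_+&\text{if }B\ge0,\\[2pt] \dfrac{a_{\max}}{\theta_*}(\theta_*B-A)_+&\text{if }A\ge0.\end{cases}\tag{4}$$

We may assume $D_n>0$. Let $\tau\ge t_0$ be the smallest index such that $D_t\ge0$ for all $t\in[\tau,n]$. On this interval, $r_t\le\theta_t\le\theta_*$. The deficit increases by at most $2\theta_*$ in a round, so
$$D_\tau\le\theta_*(B_{t_0}+2).$$

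For shifts $S,R\ge0$, to be chosen, define
$$\widetilde A_t=A_\tau-S+\sum_{\tau<s\le t}\bar a_s,\qquad\widetilde B_t=B_\tau+R+\sum_{\tau<s\le t}\bar b_s .$$
Then $|\widetilde A_t+S-A_t|\le2(U_t-1)$ and $|\widetilde B_t-R-B_t|\le2(V_t-1)$.

For $\tau<t\le n$ we have $\widetilde B_t>0$, $\bar a_t\le1$ and $\theta_{t-1}B_{t-1}\ge A_{t-1}$. Hence
$$g_t:=\theta_{t-1}\widetilde B_t-\widetilde A_t>S-2U_{t-1}+\theta_{t-1}(R-2V_n).\tag{5}$$

Suppose that the shifts ensure
$$g_t>0\ \ (\tau<t\le n),\qquad\sum_{\tau<t\le n}\frac{\varepsilon_t}{g_t}\le\frac12,\qquad S+\theta_*R\ge2U_n+2\theta_*V_n.\tag{6}$$
Let $w=\max_{\tau\le t\le n}W(\widetilde A_t,\widetilde B_t)_+$. Summing Lemma 1 along the shifted path gives
$$w\le W(\widetilde A_\tau,\widetilde B_\tau)_++\frac w2+\sum_{\tau<t\le n}\varepsilon_t\min\Big\{2,\frac{a_{\max}}{\theta_{t-1}}\Big\}.$$
The last condition of (6) implies $D_n\le\theta_*\widetilde B_n-\widetilde A_n$, which is at most $w/\gamma$ by (4). Thus
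$$D_n\le\frac2\gamma\left(W(A_\tau-S,B_\tau+R)_++\sum_{\tau<t\le n}\varepsilon_t\min\Big\{2,\frac{a_{\max}}{\theta_{t-1}}\Big\}\right).\tag{7}$$

**Proof of (2).** Take $R=0$ and $S=2(U_n+V_n+E_n)$. By (5), $g_t>2E_n$, so (6) holds. By (4) and (7),
$$D_n\le\frac4\gamma(D_\tau+S+E_n).$$
Since $2\le U_n+V_n$, this proves (2).

**Proof of (3).** Let $X$ and $Y$ be the maximum and the sum in (3). Take $S=0$ and $R=2(V_n+X+Y)$. By (5), $g_t>2r_{t-1}Y$. Also $\theta_*X\ge r_nX\ge U_n$. Hence (6) holds, and (4) and (7) give
$$D_n\le\frac{2a_{\max}}\gamma\,(B_{t_0}+2+R+Y).$$
Since $2\le V_n+X$, this proves (3). $\square$

## S.3 Proof of Theorem 1

By the maximal Azuma–Hoeffding inequality, $U_n+V_n\le5\sqrt{n\ell}$ with probability at least $1-\delta$. If $5\sqrt{n\ell}>\gamma n/2$, the claims are trivial. Otherwise $B_n\ge\gamma n/2$. Dividing (1), and (2) with $t_0=0$, by $B_n$ gives
$$r_n-\theta_*\le\frac{10}\gamma\sqrt{\frac\ell n},\qquad\theta_*-r_n\le\frac{24}{\gamma^2}\left(5\sqrt{\frac\ell n}+\frac{E_n}n\right).$$
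This proves the first claim.

For the second, note that
$$\frac{\bar a_{n+1}}{\bar b_{n+1}}=\theta_n+\frac{\Phi(\theta_n)-\varepsilon_{n+1}}{\bar b_{n+1}}.$$
Since $\Phi(\theta)\ge b_*(\theta_*-\theta)$, it follows, for any floor, that
$$\theta_*-\frac{\bar a_{n+1}}{\bar b_{n+1}}\le(\theta_*-\theta_n)_++\frac{b_*}\gamma(\theta_n-\theta_*)_++\frac{\varepsilon_{n+1}}\gamma .\tag{8}$$
Substitute the two one-sided bounds, using $\theta_n=r_n$ and $b_*\le2$. $\square$

## S.4 Proof of Theorem 2

We first bound the noise on the scale of the number of positive examples.

**Lemma 3.** *Fix $n$. With probability at least $1-\delta$, for all $t$,*
$$U_t+|P_t-\pi t|\le C\ell^{1/4}(\ell+\pi t)^{3/4},\qquad V_t\le C\ell^{1/4}(\ell+B_t)^{3/4},\tag{9}$$
*and, if $n\pi\ge4\ell$,*
$$U_n+V_n\le C\sqrt{\frac\ell{n\pi}}\,(n\pi+B_n).\tag{10}$$

*Proof.* Let $\xi_t\in[0,2]$ be adapted, with conditional means $\bar\xi_t$, and fix $\zeta\in(0,1/2]$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the conditional expectation of $e^{\pm\zeta(\xi_t-\bar\xi_t)/2}$ is at most $e^{\zeta^2\bar\xi_t/2}$. By Ville's inequality, with probability at least $1-2e^{-u}$, for all $t$,
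$$\Big|\sum_{s\le t}(\xi_s-\bar\xi_s)\Big|\le\zeta\sum_{s\le t}\bar\xi_s+\frac{2u}\zeta\le2\zeta\sum_{s\le t}\xi_s+\frac{4u}\zeta .$$
The second inequality follows from the first.

Apply this with $\zeta=2^{-j}$ and $u=j\ell\le\ell/\zeta$, for every $j\ge1$. The total failure probability is at most $4e^{-\ell}$. Let $m$ be either $\sum_{s\le t}\bar\xi_s$ or $\sum_{s\le t}\xi_s$. Choosing $\zeta$ of order $(\ell/(\ell+m))^{1/3}$ bounds the deviation by
$$C\ell^{1/3}(\ell+m)^{2/3}\le C\ell^{1/4}(\ell+m)^{3/4}.$$
Taking $\xi_t=a_t,y_t,b_t$, and using $\bar a_t\le\pi$, proves (9).

For (10), take $\zeta=\sqrt{\ell/(n\pi)}$ and $u=\ell$, with $\xi_t=a_t$ and $\xi_t=b_t$. All the failure probabilities sum to at most $16e^{-\ell}=\delta$. $\square$

The next lemma isolates the start-up cost $\beta$.

**Lemma 4.** *Suppose $F_*\ge F_0$. Let $\Lambda\ge\ell$, and let $H=C_0F_0^{-8}$ for a sufficiently large absolute constant $C_0$. Put $\beta=\Lambda/\pi$ for OFO and $\beta=\Lambda^{5/4}$ for Floored OFO. Suppose that the event of Lemma 3 occurs and that*
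$$E_t\le\Lambda^{1/4}(\Lambda+\pi t)^{3/4}\quad\text{for all }t.\tag{11}$$
*Then there is a time $t_1$, with $H\Lambda/\pi\le t_1\lesssim\beta/\pi$, such that $E_{t_1}\lesssim\beta$ and $\theta_t=r_t\ge\theta_*/2$ for all $t\ge t_1$. If $n\ge t_1$, then*
$$|r_n-\theta_*|\lesssim\sqrt{\frac\ell{n\pi}}+\frac{\beta+E_n}{n\pi}.\tag{12}$$

*Proof.* Put $s_0=\lceil H\Lambda/\pi\rceil$ and $t_0=2s_0$. For $t\ge s_0$, (9) and (11) give
$$U_t+|P_t-\pi t|+E_t\le C\pi t\Big(\frac\Lambda{\pi t}\Big)^{1/4}\le CH^{-1/4}\pi t.\tag{13}$$
Since $B_t\ge P_t$, for such $t$ we also have
$$\frac{\pi t}2\le P_t\le2\pi t,\qquad\lambda_t\le\frac{\theta_*}2,\qquad V_t\le CH^{-1/4}B_t.\tag{14}$$

**Step 1: true positives accumulate.** Fix $t\ge t_0$. Let $\tau$ be the last time in $[s_0,t]$ at which $r_\tau>\theta_*$, or $s_0$ if there is none. In both cases $A_\tau\ge\theta_*\pi(\tau-s_0)/2$.

For $\tau+1<s\le t$ we have $\theta_{s-1}\le\theta_*$, so
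$$\bar a_s=\Phi(\theta_{s-1})+\theta_{s-1}\bar b_s-\varepsilon_s\ge\pi\theta_*-\varepsilon_s .$$
Summing and using (13),
$$A_t\ge\frac{\theta_*\pi(t-s_0)}2-E_t-2U_t\ge\frac{\theta_*\pi t}8 .$$

**Step 2: the deficit bounds itself.** Fix $N\ge t_0$ and let $\bar D=\max_{t_0\le t\le N}(D_t)_+$. For $t_0\le t\le N$, Step 1 gives
$$\frac1{r_t}=\frac1{\theta_*}\Big(1+\frac{D_t}{A_t}\Big)\le\frac1{\theta_*}+\frac{8\bar D}{\theta_*^2\pi t}.$$
By (13), $\max_{t\ge t_0}U_t/(\pi t)\le CH^{-1/4}$ and
$$\sum_{t>t_0}\frac{\varepsilon_t}{\pi(t-1)}\le\sum_{j\ge0}\frac{E_{2^{j+1}t_0}}{\pi2^jt_0}\le CH^{-1/4}.$$
Apply (3) at every time in $[t_0,N]$, recalling that $a_{\max}=\gamma=\pi$. This yields
$$\bar D\le6\Big(B_{t_0}+V_N+\frac{U_N+E_N}{\theta_*}\Big)+\frac{CH^{-1/4}}{\theta_*^2}\,\bar D .$$
The last coefficient is at most $1/2$ by the choice of $H$. Together with (1), we obtain
$$|r_N-\theta_*|\le\frac{12\,(B_{t_0}+U_N+V_N+E_N)}{\theta_*B_N}\qquad(N\ge t_0).\tag{15}$$

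**Step 3: $B_{t_0}\lesssim\beta$.** For OFO this follows from $B_{t_0}\le2t_0$.

For Floored OFO, the all-negative classifier shows that $\Phi(\theta)\ge-\pi\theta$. Hence $\bar b_t\le\pi+(\pi+\varepsilon_t)/\theta_{t-1}$. By (13) and (14),
$$\frac{B_{t_0}}2\le B_{t_0}-V_{t_0}\le\sum_{t\le t_0}\bar b_t\le\frac{2\pi t_0+E_{t_0}}{\lambda_{t_0}}\lesssim\Lambda^{5/4}.$$

**Step 4: conclusion.** Let $t_1=\max\{t_0,\lceil HB_{t_0}/\pi\rceil\}$. Then $t_1\lesssim\beta/\pi$, and (13) gives $E_{t_1}\le\pi t_1\lesssim\beta$.

For $N\ge t_1$, (13) and (14) bound the right side of (15) by $CH^{-1/4}/\theta_*\le\theta_*/2$. Thus $r_N\ge\theta_*/2\ge\lambda_N$. Finally, (12) follows from (15), (10) and $B_n\ge n\pi/2$. $\square$

*Proof of Theorem 2.* The decision error is
$$\varepsilon_t=\mathbb E_{\mathbf x}\Big[|\eta-\theta_{t-1}|\ \mathbb I\big[h_t\ne\mathbb I[\eta\ge\theta_{t-1}]\big]\Big].$$
On the disagreement event, $|\eta-\theta_{t-1}|\le|\widehat\eta_t-\eta|$. Under Assumption 1, this and Markov's inequality give
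$$\varepsilon_t\le\frac c{\sqrt t}\ \text{ always},\qquad\varepsilon_t\le\frac{2c\pi}{\theta_{t-1}\sqrt t}\ \text{ if }\theta_{t-1}>0\text{ and }\frac c{\sqrt t}\le\frac{\theta_{t-1}}2.\tag{16}$$

**Parts (a) and (b).** We work on the event of Lemma 3 and verify (11). For OFO, $E_t\le2c\sqrt t$, so $\Lambda=\ell+4c^2/\pi$ suffices.

For Floored OFO, $\theta_{t-1}\ge t^{-1/4}/2$, so the second bound of (16) applies once $t\ge(4c)^4$. By (9),
$$E_t\le32c^3+8c\pi\sqrt t\,(1+P_t)^{1/4}\le32c^3+Cc\,(\ell+\pi t)^{3/4}.$$
Hence $\Lambda=C(\ell+c^4)$ suffices.

In both cases $t_1\ge Hc^2$. For $t>t_1$, Lemma 4 and (16) therefore give $\varepsilon_t\le4c\pi/(\theta_*\sqrt t)$. If $n\ge t_1$, it follows that
$$E_n\lesssim\beta+c\pi\sqrt n,\qquad\varepsilon_{n+1}/\pi\lesssim c/\sqrt n .$$
Use (12), and then (8) with $b_*/\pi\le1/\theta_*$, to obtain
$$\mathrm{err}_n\lesssim\sqrt{\frac\ell{n\pi}}+\frac c{\sqrt n}+\frac\beta{n\pi}.$$
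If $n<t_1$, this bound is trivial because $\mathrm{err}_n\le1\lesssim\beta/(n\pi)$. Substituting the two values of $\beta$ proves (a) and (b).

**Part (c).** We may set $\widehat\eta_t=\eta$ for $t>n$. Put $z=|\sqrt{\widehat\eta_t}-\sqrt\eta|$. Then $|\widehat\eta_t-\eta|\le2\sqrt\eta\,z+z^2$ and $z^2\le\mathrm{KL}(\eta\,\|\,\widehat\eta_t)$. By the Cauchy–Schwarz inequality,
$$E_t\le2\sqrt{K\pi t}+K .$$
So (11) holds with $\Lambda=\ell+81K$. The claim follows from (12) if $n\ge t_1$, and it is trivial otherwise. $\square$

## S.5 Proof of Theorem 3

The upper bounds follow by integrating the tail bounds of Theorem 2 and using $\mathrm{err}_n\le1$. It remains to prove the lower bounds.

**Every algorithm.** Take three feature values, with posteriors $1$, $1/4$ and $0$. For $|u|\le1/12$, let $\mathcal P_u$ give them probabilities
$$\pi\big(\tfrac13+u\big),\qquad4\pi\big(\tfrac23-u\big),\qquad1-3\pi(1-u).$$
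All these distributions have the same $\eta$ and the same $\pi$.

Accepting the first value and rejecting the third never lowers the F-measure. Rejecting or accepting the middle value then gives, respectively, the half-F-measures
$$\rho_0(u)=\frac{1+3u}{4+3u},\qquad\rho_1(u)=\frac1{4-3u}.$$
In particular, $F_*>2/5$. Their difference is
$$\rho_0(u)-\rho_1(u)=\frac{3u(2-3u)}{16-9u^2},$$
which has the sign of $u$ and magnitude at least $|u|/4$.

For $u>0$, the distributions $\mathcal P_u$ and $\mathcal P_{-u}$ thus require opposite decisions, and the wrong decision loses at least $u/2$ in F-measure. Their optimal thresholds differ by at least $\rho_1(u)-\rho_1(-u)\ge3u/8$. Also,
$$\mathrm{KL}(\mathcal P_u\|\mathcal P_{-u})\le\chi^2(\mathcal P_u\|\mathcal P_{-u})\le(16+24+48)\,\pi u^2 .$$
Choose $u=\frac1{12}\min\{1,(n\pi)^{-1/2}\}$. The divergence between the $n$-fold products is then below one. Le Cam's two-point bound proves (c). This also gives the lower bound in (b) and the term $(n\pi)^{-1/2}$ in (a).

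**The start-up cost of OFO.** Let $\eta\in\{0,1\}$, so that $F_*=1$, and let $\widehat\eta_t=\min\{1,\eta+c/\sqrt t\}$. Define
$$m_1=\Big\lfloor\frac1{2\pi}\Big\rfloor,\qquad m_2=\Big\lfloor\frac{c^2}{100\pi^2}\Big\rfloor,\qquad m=\min\{n,\max\{m_1,m_2\}\}.$$
We claim that, with probability at least $1/2$, the first $m$ rounds contain at least $m/2$ false positives.

If $m\le m_1$, the first $m$ labels are all negative with probability at least $1/2$. The threshold then stays at zero, and all $m$ predictions are false positives.

Otherwise $m\le m_2$ and $c>0$. If $P_t=k\ge c\sqrt t$ for some $1\le t\le m$, then $k\ge1$ and $t\le k\sqrt m/c$. A union bound over $k$ gives
$$\Pr\big(P_t\ge c\sqrt t\text{ for some }1\le t\le m\big)\le\sum_{k\ge1}\Big(\frac{e\pi\sqrt m}c\Big)^k\le\sum_{k\ge1}\Big(\frac e{10}\Big)^k<\frac12 .$$
Outside this event, induction shows that the first $m$ predictions are all positive. Indeed, if the first $t-1$ are positive, then
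$$\theta_{t-1}=\frac{P_{t-1}}{P_{t-1}+t-1}\le\frac{P_{t-1}}t\le\frac c{\sqrt t}\le\widehat\eta_t .$$
The integer $P_m$ is smaller than $\sqrt m$, so it is at most $m/2$. This proves the claim.

By Markov's inequality, $P_n\le4n\pi$ with probability at least $3/4$. Hence, with probability at least $1/4$,
$$F_*-\widehat F_n\ge\frac m{m+4P_n}\ge\frac m{m+16n\pi}\ge C^{-1}\min\Big\{1,\ \frac1{n\pi^2}+\frac{c^2}{n\pi^3}\Big\}.$$
The two lower bounds together prove (a). $\square$

## S.6 Proof of Theorem 4

Let $M$ bound the density of $\eta(\mathbf x)$, and put $e_t=\sup_{\mathbf x}|\widehat\eta_t-\eta|$. Then $\varepsilon_t\le2Me_t^2$, so $E_t=o(\sqrt t)$ almost surely. Also, almost surely, $U_t+V_t=O(\sqrt{t\log t})$, $P_t/t\to\pi$ and $\lambda_t\to0$.

Apply (1) and (2), taking $t_0$ to be the first time at which $\lambda_t\le\theta_*$. Almost surely, $\theta_t=r_t$ for all large $t$, and
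$$|\theta_t-\theta_*|=O\big(\sqrt{\log t/t}\big).$$

Put $d_t=e_t+|\theta_{t-1}-\theta_*|$, which is $o(t^{-1/4})$ almost surely. The classifiers $h_t$ and $h_*$ can differ only where $|\eta-\theta_*|\le d_t$. This set has probability at most $2Md_t$. In particular,
$$B_n/n\to b_*=\pi+\Pr(\eta\ge\theta_*).$$

Define $\varphi(\mathbf x,y)=y\,h_*(\mathbf x)-\theta_*(y+h_*(\mathbf x))$, which has mean zero. Then
$$a_t-\theta_*b_t=\varphi(\mathbf x_t,y_t)+\xi_t,\qquad\xi_t=\big(h_t(\mathbf x_t)-h_*(\mathbf x_t)\big)(y_t-\theta_*).$$
The conditional mean of $\xi_t$ has magnitude at most $2Md_t^2$, so these means sum to $o(\sqrt n)$ almost surely. Its conditional second moment is at most $\min\{1,2Md_t\}$. By bounded convergence, the martingale part of $\sum_{t\le n}\xi_t$ has variance $o(n)$. Therefore
$$\sqrt n\,(\theta_n-\theta_*)=\frac1{b_*\sqrt n}\sum_{t\le n}\varphi(\mathbf x_t,y_t)+o_P(1).\tag{17}$$

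The function $\varphi$ equals $1-2\theta_*$ with probability $\theta_*b_*$, equals $-\theta_*$ with probability $(1-2\theta_*)b_*$, and is zero otherwise. Its variance is $b_*\theta_*(1-\theta_*)(1-2\theta_*)$. The central limit theorem gives the stated limit.

For efficiency, consider the submodels $d\mathcal P_s=(1+sg)\,d\mathcal P$, where $g$ is bounded and has mean zero. The posterior changes by $O(s)$ uniformly. So does the F-measure of every classifier, and hence so does the optimal threshold.

The optimal classifier for $\mathcal P_s$ thus differs from $h_*$ on a set of probability $O(s)$. On that set, the new posterior is within $O(s)$ of the new threshold. So $h_*$ is $O(s^2)$-optimal for $\mathcal P_s$, and
$$\theta_*(\mathcal P_s)=\frac{\mathbb E_s[y\,h_*]}{\mathbb E_s[y+h_*]}+O(s^2)=\theta_*+\frac s{b_*}\,\mathbb E[g\varphi]+O(s^2).$$
These scores $g$ are dense in the mean-zero subspace of $L_2(\mathcal P)$. Hence $\varphi/b_*$ is the efficient influence function. An estimator that is asymptotically linear with the efficient influence function is regular and efficient [13, Lemma 25.23], and (17) is exactly this property. $\square$
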